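\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Nm}[1]{\Bigl\lVert #1\Bigr\rVert}
\allowdisplaybreaks

\title{Spectral Sketches of Optimal Size with $\sqrt{\log d}$ Nonzeros per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
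A spectral sketch is a random matrix $\Phi$ such that, for any fixed matrix $A$ with $d$ columns, a $(1\pm\eps)$ spectral approximation of $A^\top A$ can be computed from $\Phi$ and $\Phi A$. The recently proved Nelson--Nguyen conjecture gives such a sketch with the optimal $O(d/\eps^2)$ rows and $O(\log(d)/\eps)$ nonzeros per column. We keep the optimal number of rows and reduce the column sparsity to $O(\sqrt{\log d})$, for every $\eps\ge1/\mathrm{poly}(d)$. More generally, every sparsity $s\ge\sqrt{\log\log d}$ is attainable with
\[
 O\!\left(\frac d{\eps^2}\Bigl(1+\frac{\lambda}{\log(2+\lambda)}\Bigr)\right)
 \quad\text{rows, where}\quad \lambda=\frac{\log d}{s^2},
\]
and a polynomial-time decoder. We prove a matching lower bound for all decoders and all sketching matrices whose entries have independent signs.
\end{abstract}

\section{Introduction}

A random $m\times n$ matrix $\Phi$ is an \emph{$(\eps,\delta,d)$-spectral sketch} if there is a decoder which, for every fixed $A\in\R^{n\times d}$, receives $\Phi$ and $\Phi A$ and with probability at least $1-\delta$ returns a symmetric matrix $\widehat M$ satisfying
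\[
 (1-\eps)A^\top A\preceq\widehat M\preceq(1+\eps)A^\top A .
\]
An oblivious subspace embedding (OSE) is the special case $\widehat M=(\Phi A)^\top\Phi A$. The sketch has \emph{column sparsity} $s$ if no column of $\Phi$ ever has more than $s$ nonzeros.

The matrix $\widehat M^{1/2}$ preserves every norm $\nm{Ax}$, so it can replace an embedded copy of $A$ in least squares, preconditioning, and principal component analysis. The sketch is linear and oblivious, so it can be maintained under additive updates to $A$ and summed across machines. It stores $md$ numbers, and each update changes $s$ of them. Any linear sketch for this task needs $\Omega(d^2/\eps^2)$ numbers~\cite{LW}. The basic question is therefore how small $s$ can be when $m=O(d/\eps^2)$.

For OSEs, Nelson and Nguyen~\cite{NN13} conjectured that $s=O(\log(d)/\eps)$ suffices. This was proved by Mai and Rao~\cite{MR} and by Heidary~\cite{Hei}. Little further progress is possible within that class. An OSE needs $s=\Omega(1/\eps)$ when $m\le\eps^2d(d-1)/32$, and $s=\Omega(\log d/(\eps\log\log d))$ when $m\le d\log^{O(1)}d$~\cite{NN14}. We show that a better decoder removes the factor $1/\eps$ and replaces $\log d$ by its square root. Define
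\[
 t(d,s)=1+\frac{\lambda}{\log(2+\lambda)},\qquad \lambda=\frac{\log d}{s^2}.
\]

\begin{theorem}[Sparse spectral sketches]\label{thm:main}
For every $a\ge1$ there is a constant $C$ such that the following holds. Let $n\ge d\ge C$, $d^{-a}\le\eps\le1/2$, and $s\ge\sqrt{\log\log d}$. There is an $(\eps,d^{-a},d)$-spectral sketch with column sparsity $s$ and
\[
 m\le C\,\frac{d}{\eps^2}\,t(d,s)
\]
rows, whose decoder uses $d^{O(a)}$ arithmetic operations. In particular, $m=O(d/\eps^2)$ is attained with $\lceil\sqrt{\log d}\,\rceil$ nonzeros per column.
\end{theorem}

For example, at $\eps=d^{-1/10}$ every OSE with $O(d/\eps^2)$ rows has sparsity $\Omega(d^{1/10})$, while Theorem~\ref{thm:main} gives $\lceil\sqrt{\log d}\,\rceil$.

We say that $\Phi$ has \emph{independent signs} if negating any one entry leaves its law unchanged. The supports and magnitudes may be arbitrary and dependent. CountSketch, SparseStack, and the fully independent OSNAP distributions all have independent signs.

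\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $d\ge1/c$, $0<\eps\le c$, $n\ge d^3/\eps^2$, and $s\ge1$. Every $(\eps,1/10,d)$-spectral sketch with independent signs and column sparsity $s$ has
\[
 m\ge c\,\frac{d}{\eps^2}\,t(d,s).
\]
In particular, $m=O(d/\eps^2)$ forces $s=\Omega(\sqrt{\log d})$.
\end{theorem}

When $n\le d^{3a+4}$, our sketch is a vertical concatenation of independent CountSketch matrices, so it belongs to the class covered by Theorem~\ref{thm:lower}. For larger $n$ we first hash the input to polynomially many rows. As in~\cite{MR,Hei}, we use fully independent hash functions and do not count their storage. We do not settle the range $s=o(\sqrt{\log\log d})$, the upper bound for superpolynomially small $\eps$, or the lower bound for dependent signs.

\paragraph{Technical overview.}
The decoder first estimates the leverage scores of $A$. These scores and the hash functions tell it which buckets are overloaded. It then approximately recovers the $O(m)$ rows of leverage above $d/m$. This writes $A$ as a known matrix plus a residual with small rows. Finally, it estimates the terms of $A^\top A$ that involve the residual, discarding overloaded buckets.

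The main difficulty is that matrix Bernstein and Khintchine inequalities lose a factor $\log d$ in the number of rows. The Nelson--Nguyen bound does not apply either, because the sketch is too sparse and the discarded buckets depend on the hashes. We prove a logarithm-free inequality for exchangeable sums of rank-one matrices, which tolerates this dependence. Its proof applies a weighted form of the injective Eulerian Gram bound of Mai and Rao to two families of vectors at once, and uses their idea of charging walks for their cycle rank.

\paragraph{Further related work.}
Table~\ref{tab} compares the closest bounds. For $d=1$, it is classical that a median decoder makes the update time independent of $\eps$~\cite{CCF,TZ}. Matrix sketches have been decoded to obtain spectral sparsifiers~\cite{KLMMS} and to simulate row sampling~\cite{MRWZ,MO}. These methods use at least logarithmically many layers and do not reach $O(d/\eps^2)$ rows.

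\begin{table}[ht]
\centering\small
\caption{Selected sparse sketches, with constant factors omitted.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Rows & Sparsity & Guarantee\\
\midrule
CountSketch~\cite{CW,NN13} & $d^2/\eps^2$ & $1$ & OSE\\
Cohen~\cite{Coh} & $d\log(d)/\eps^2$ & $\log(d)/\eps$ & OSE\\
Mai--Rao~\cite{MR}, Heidary~\cite{Hei} & $d/\eps^2$ & $\log(d)/\eps$ & OSE\\
Beretta et al.~\cite{BBG} & $d$ & $\sqrt{\log d}$ & one-sided, constant factor\\
\textbf{This paper} & $d/\eps^2$ & $\sqrt{\log d}$ & $1\pm\eps$ after decoding\\
\textbf{This paper} & $t(d,s)\,d/\eps^2$ & $s\ge\sqrt{\log\log d}$ & $1\pm\eps$ after decoding\\
\bottomrule
\end{tabular}
\end{table}

The scale $\sqrt{\log d}$ was identified by Beretta et al.~\cite{BBG} for a weaker property. They show that at this sparsity SparseStack with $O(d)$ rows has smallest singular value $\Omega(1)$ on any fixed subspace. Under an overlap condition, they also prove a lower bound $\Omega(\sqrt{\log d/\log\log d})$ for that property, extending work of Huang, Rudelson, and Tikhomirov~\cite{HRT}. Our two averaging rounds parallel the two-tier isolation argument of~\cite{BBG}, and our lower bound uses a cancellation pattern like those in~\cite{HRT,BBG}.

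Several other ingredients are borrowed. Repeated estimation and subtraction comes from sparse recovery~\cite{GLPS}, and peeling from invertible Bloom lookup tables~\cite{GM}. Deleting high-degree vertices is a standard way to regularize sparse random graphs~\cite{FO,LLV}. Our rank-one inequality is in the spirit of Seginer's theorem~\cite{Seg}, and its proof uses a weighted Ihara--Bass reduction as in~\cite{BBK}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\nm\cdot$ for the Euclidean and operator norms and $\nm\cdot_F$ for the Frobenius norm. The rows of $U,V,Z$ are $u_i^\top,v_i^\top,z_i^\top$. For $F\subseteq[n]$, the matrix $V_F$ consists of the rows of $V$ in $F$, while for a sketching matrix $S$ the matrix $S_F$ consists of the columns in $F$.

In Sections~\ref{sec:prelim}--\ref{sec:rankone}, $d$ is large and all dimensions and index sets have size $d^{O(1)}$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the constants and exponents in the hypotheses. A bound holds \emph{with high probability} (w.h.p.) if, for every fixed $b$, it holds with probability at least $1-d^{-b}$ when the implied constant may also depend on $b$. We take union bounds over $d^{O(1)}$ such events without comment.

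\subsection{SparseStack and parameters}
Fix an integer $s$ with $\sqrt{\log\log d}\lesssim s\le\sqrt{\log d}$, and write $t=t(d,s)$. Then $\lambda\ge1$ and
\begin{equation}\label{eq:t}
 \log d\lesssim s^2t\log(et),\qquad \lambda\lesssim s^2t .
\end{equation}
The second inequality uses $\log(2+\lambda)\lesssim\log\log d\lesssim s^2$. Fix a power of two $\rho$ with $d^{-O(1)}\le\rho\le1/t$, and put
\[
 B=\Bigl\lceil\frac d{\rho s}\Bigr\rceil,\qquad m=sB\asymp\frac d\rho,\qquad
 \eta=\sqrt{\rho t},\qquad \rho_0=\frac\rho{\log d}.
\]
The final error will be $O(\eta)$.

A \emph{stack} is an unnormalized SparseStack matrix $S\in\R^{m\times n}$~\cite{KN,NN13}. It has $s$ independent CountSketch layers, each with $B$ buckets. In layer $\gamma$, input row $i$ receives an independent uniform bucket $\beta(\gamma,i)$ and an independent uniform sign $\sigma_{\gamma i}$, and $S_{\beta(\gamma,i),i}=\sigma_{\gamma i}$. All other entries vanish. We write $i\in\beta$ if row $i$ is sent to bucket $\beta$.

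Let $X$ be a sum of independent positive semidefinite matrices of norm at most $R$, with $\nm{\E X}\le\mu$. By \eqref{eq:chernoff} in Appendix~\ref{app} and by \eqref{eq:t}, w.h.p.
\begin{align}
 \nm X&\lesssim\mu+R\log d, \tag{C1}\label{C1}\\
 \nm X&\lesssim Rs^2t &&\text{if }\mu\lesssim Rs^2, \tag{C2}\label{C2}\\
 \nm X&\lesssim R &&\text{if }\mu\le Rd^{-\Omega(1)}. \tag{C3}\label{C3}
\end{align}
We also use these bounds for scalars.

\subsection{Profiles and loads}
A \emph{profile} $\ell$ assigns to each row a weight $\ell_i\in[d^{-O(1)},1]$ that is a power of two. Row $i$ is \emph{visible} if $\ell_i>\rho_0$. We require the invisible weights to sum to $O(d)$. A matrix $V$ is \emph{$\ell$-bounded} if $\nm V\lesssim1$ and $\nm{v_i}^2\lesssim\ell_i$ for all $i$.

The decoder will know only the visible rows and their weights. For a bucket $\beta$, define
\[
 \ell(\beta)=\sum_{i\in\beta}\ell_i,\qquad
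 L_\beta=\rho s+\sum_{i\in\beta\text{ visible}}\ell_i .
\]
We call $L_\beta$ the \emph{load}. By \eqref{C1}, w.h.p.\ the invisible rows contribute $O(\rho s)$ to every $\ell(\beta)$. In particular, $\ell(\beta)\lesssim L_\beta$.

\section{Proof overview}

\subsection{Decoding from a profile}
Let $U$ have orthonormal columns spanning the column space of $A$. Suppose first that the decoder has upper estimates for the leverage scores $\nm{u_i}^2$.

\begin{proposition}[Decoding]\label{prop:decode}
Let $\ell$ be a profile with $\sum_i\ell_i\lesssim d$. Let $\Psi$ be the vertical concatenation of six independent stacks, multiplied by $s^{-1/2}$. From $\Psi$ and the visible weights one can compute in polynomial time a symmetric matrix $W$ with the following property. For every fixed $\ell$-bounded $U$ with at most $d$ columns, w.h.p.
\begin{gather}
 \nm{(\Psi U)^\top W(\Psi U)-U^\top U}\lesssim\eta,\label{eq:decode}\\
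 \nm{Ux}^2\lesssim(t/\rho)\nm{\Psi Ux}^2+\eta\nm x^2\quad\text{for all }x.\label{eq:inject}
\end{gather}
\end{proposition}

Call a row heavy if its weight exceeds $\rho$. The first stack recovers all but $O(me^{-s})$ heavy rows, each with squared error $O(\rho)$. Collisions among the remaining rows are then unlikely, so the second stack leaves only $O(me^{-s^2/4})$ of them. The third stack recovers these by peeling. At this point $U=V+Z$, where $V$ is known and $Z$ has small rows. Two more stacks estimate $V^\top Z$, and the last estimates $Z^\top Z$.

\subsection{Finding the profile}
Inequality \eqref{eq:inject} does not involve the decoder. It therefore provides a rough preconditioner before any leverage score is known, and this leads to the next result.

\begin{proposition}[Profile estimation]\label{prop:profile}
Fix $b\ge1$. There are a concatenation $\Phi_0$ of at most $Ns$ independent CountSketch layers, with $O(m)$ rows in total, and a polynomial-time algorithm with the following property. For every $A$, with probability at least $1-d^{-b}$, the algorithm computes from $(\Phi_0,\Phi_0A)$ the visible rows and weights of a profile $\ell$ such that $\sum_i\ell_i\lesssim d$ and $U$ is $\ell$-bounded. The integer $N$ depends only on $b$ and the exponent in $n\le d^{O(1)}$.
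\end{proposition}

\subsection{The rank-one inequality}
The operator-norm estimates rest on the following lemma. Its right side has the form of the variance in the matrix Khintchine inequality, with no logarithmic factor.

\begin{lemma}[Exchangeable rank-one sums]\label{lem:rankone}
Partition an index set into at most $\log^2d$ classes. Let the weights $\ell_i\in[d^{-O(1)},1]$ be constant on each class and sum to at least $d^{1/3}$ on each class. Let $y_i$ be fixed vectors with $\nm{y_i}^2\le\ell_i$ and $\sum_iy_iy_i^\top\preceq I$. Let $x_i$ be random vectors whose joint law is invariant under individual sign changes and under permutations within classes. Then w.h.p.
\[
 \Nm{\sum_ix_iy_i^\top}^2\lesssim
 \Nm{\sum_i\ell_ix_ix_i^\top}+\Nm{\sum_i\nm{x_i}^2y_iy_i^\top}.
\]
\end{lemma}

\subsection{Proof organization}
Section~\ref{sec:trim} applies Lemma~\ref{lem:rankone} to stacks. Sections~\ref{sec:decode} and~\ref{sec:profile} prove the two propositions, and Sections~\ref{sec:gram} and~\ref{sec:rankone} prove the lemma. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and can be read separately. Section~\ref{sec:main} completes the proof of Theorem~\ref{thm:main}.

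\section{Trimmed SparseStack sums}\label{sec:trim}

\subsection{Linear sums}
Lemma~\ref{lem:rankone} needs large classes, which we obtain by \emph{padding}. For each weight $w$ that occurs in $\ell$, append $\lceil\sqrt d/w\rceil$ zero rows of weight $w$, with their own hashes and signs. These rows exist only in the analysis. Let $\mu_\beta$ be the total weight in bucket $\beta$ after padding, and let $\tau=\max_i\ell_i$. The added weight is $O(\sqrt d\log d)$ in total, so \eqref{C3} with $R=\tau+\rho$ gives w.h.p.
\begin{equation}\label{eq:pad}
 \mu_\beta\lesssim\ell(\beta)+\tau+\rho\lesssim L_\beta+\tau .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $V$ be $\ell$-bounded, and let each vector $\xi_\beta$ be a fixed function of $\beta$ and $\mu_\beta$. Then w.h.p.
\begin{equation}\label{eq:linear}
 \Nm{\sum_{\gamma,i}\sigma_{\gamma i}\,\xi_{\beta(\gamma,i)}v_i^\top}^2\lesssim
 \Nm{\sum_\beta\mu_\beta\xi_\beta\xi_\beta^\top}
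 +\Nm{\sum_{\gamma,i}\nm{\xi_{\beta(\gamma,i)}}^2v_iv_i^\top}.
\end{equation}
Moreover, if $n_\beta$ counts the rows of a fixed set $H$ in bucket $\beta$, then w.h.p.
\begin{equation}\label{eq:normalized}
 \nm{\diag(\ell(\beta)+s)^{-1/2}SV}\lesssim1,\qquad
 \nm{\diag(n_\beta+s)^{-1/2}S_H}\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rankone} to the pairs $(\gamma,i)$, with weights $\ell_i/s$ and vectors $x_{\gamma i}=\sigma_{\gamma i}\xi_{\beta(\gamma,i)}$ and $y_{\gamma i}=v_i/(C\sqrt s)$. A class consists of the pairs with a given layer and weight, so its total weight is at least $\sqrt d/s$. Permuting the hashes and signs within a class preserves every $\mu_\beta$. This gives the required invariance and proves \eqref{eq:linear}.

For $\xi_\beta=e_\beta/\sqrt{\mu_\beta+s}$, both terms on the right are $O(1)$. Together with \eqref{eq:pad}, this gives the first bound in \eqref{eq:normalized}. The second is the case where $V$ is the identity on $H$ and all weights equal one.
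\end{proof}

The rows that land in a few fixed buckets behave almost like orthogonal vectors.

\begin{lemma}\label{lem:bucket}
Let $V$ be $\ell$-bounded, and fix a set of $\log^{O(1)}d$ buckets. Let $\sum'$ range over the pairs $(\gamma,j)$ with $\beta(\gamma,j)$ in this set, and let $c_{\gamma j}\in[-1,1]$ depend only on the hashes. Then w.h.p.
\[
 \Nm{{\sum}'\frac{v_jv_j^\top}{\max\{\ell_j,\rho_0\}}}\lesssim1,\qquad
 \Nm{{\sum}'c_{\gamma j}\sigma_{\gamma j}v_j}^2\lesssim\rho+{\sum}'c_{\gamma j}^2\ell_j .
\]
\end{lemma}

\begin{proof}
The first sum has independent terms of norm $O(1)$. Its mean has norm at most $\log^{O(1)}(d)/(B\rho_0)\le d^{-1/2}$, so \eqref{C3} applies. Condition on hashes for which this bound holds. It controls the visible part of the second sum by Cauchy--Schwarz. It also shows that the invisible rows satisfy $\nm{\sum'v_jv_j^\top}\lesssim\rho_0$. Their part is therefore controlled by \eqref{eq:rademacher}, since $\rho_0\log d=\rho$.
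\end{proof}

\subsection{Collision sums}

\begin{lemma}[Trimmed collisions]\label{lem:collision}
Let $V$ be $\ell$-bounded and let $Z$ be $\ell'$-bounded. Write $L_\beta,L'_\beta$ for the two loads, and let $\tau,\tau'$ be upper bounds on the two sets of weights. Assume one of the following:
\begin{enumerate}[label=\textup{(\Alph*)},nosep]
\item $\ell=\ell'$ and $\tau=\tau'$;
\item $\tau'=\rho$ and $\sum_i\ell_i\lesssim d$.
\end{enumerate}
Fix a constant $C_0$. Let $c_{\gamma i}\in[-1,1]$ depend only on the hashes and vanish unless $\beta=\beta(\gamma,i)$ satisfies $(L_\beta+\tau)(L'_\beta+\tau')\le C_0\eta^2s^2$. Put
\[
 T=\sum_{\gamma,i}c_{\gamma i}\sum_{j\in\beta(\gamma,i),\,j\ne i}\sigma_{\gamma i}\sigma_{\gamma j}v_iz_j^\top,
 \qquad
 \Omega=\max_i\sum_\gamma\bigl(L'_{\beta(\gamma,i)}+\tau'\bigr).
\]
Then w.h.p.\ $\nm T^2\lesssim\eta^2s^2+\Omega$. In case \textup{(B)}, also $\Omega\lesssim\eta^2s^2$ w.h.p.
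\end{lemma}

\begin{proof}
The last assertion follows from \eqref{C2} with $R=\rho$, after conditioning on the hashes of row $i$.

\emph{Step 1: decouple.}
For $I\subseteq[n]$, let $J=[n]\setminus I$ and let $T_I$ be the part of $T$ with $i\in I$ and $j\in J$. Then $T=4\E_IT_I$ for uniform $I$. It suffices to prove the bound w.h.p.\ for each fixed $I$. Indeed, Markov's inequality then shows that w.h.p.\ the fraction of exceptional sets $I$ is below any fixed inverse polynomial, and $\nm{T_I}\le d^{O(1)}$ always.

Pad $\ell$ on $I$ and $\ell'$ on $J$ separately, obtaining bucket weights $\mu_\beta$ and $\mu'_\beta$. Set $\chi_\beta=\one\{\mu_\beta\mu'_\beta\le C\eta^2s^2\}$. By \eqref{eq:pad}, for large $C$ we have $|c_{\gamma i}|\le\chi_{\beta(\gamma,i)}$ w.h.p. The contraction principle \eqref{eq:contraction}, applied to the signs on $I$, lets us replace $c_{\gamma i}$ by $\chi_{\beta(\gamma,i)}$.

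\emph{Step 2: use the randomness on $I$.}
Condition on the hashes and signs on $J$, and apply \eqref{eq:linear} with
\[
 \xi_\beta=\chi_\beta\sum_{j\in J\cap\beta}\sigma_{\gamma j}z_j,
\]
where $\gamma$ is the layer of $\beta$. Lemma~\ref{lem:bucket} gives $\nm{\xi_\beta}^2\lesssim L'_\beta$, so the second term in \eqref{eq:linear} is $O(\Omega)$. The first term equals $\nm{\diag(\chi_\beta\sqrt{\mu_\beta})S_JZ_J}^2$.

\emph{Step 3: use the randomness on $J$.}
Condition instead on the hashes on $I$, and apply \eqref{eq:linear} to $Z_J$ with the vectors $\chi_\beta\sqrt{\mu_\beta}\,e_\beta$. The remaining term is at most a constant times
\[
 \max_\beta\chi_\beta\mu_\beta\mu'_\beta+\nm X,\qquad
 X=\sum_\gamma\sum_{j\in J}\mu_{\beta(\gamma,j)}z_jz_j^\top .
\]
The maximum is $O(\eta^2s^2)$ by definition. In case (A), \eqref{eq:pad} gives $\nm X\lesssim\Omega$.

In case (B), put $Q_\beta=\sum_{j\in J\cap\beta}z_jz_j^\top$. Then $X=\sum_{\gamma,i}\ell_iQ_{\beta(\gamma,i)}$, where $i$ ranges over the padded set $I$. By Lemma~\ref{lem:bucket}, w.h.p.\ all $\nm{Q_\beta}\lesssim\rho$. Given such hashes on $J$, the terms are independent and have norm $O(\rho)$. Their sum has mean of norm $O(sd/B)=O(\rho s^2)$. Thus \eqref{C2} gives $\nm X\lesssim\rho s^2t=\eta^2s^2$.
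\end{proof}

\section{Decoding from a profile}\label{sec:decode}

This section proves Proposition~\ref{prop:decode}. Let $H=\{i:\ell_i>\rho\}$, so $|H|\lesssim m$. For $F\subseteq H$, define the profile
\[
 \ell^F_i=\ell_i\quad(i\in F),\qquad \ell^F_i=\min\{\ell_i,\rho\}\quad(i\notin F).
\]
Thus $\ell^H=\ell$, and all weights in $\ell^\emptyset$ are at most $\rho$. Call $F$ \emph{rare} if $|F|\lesssim me^{-s^2/4}$. Throughout, $K$ is a large constant depending only on the constant in $\sum_i\ell_i\lesssim d$.

\subsection{Averaging over good buckets}
Fix a set of \emph{target} rows in $H$, and a rule that declares each bucket of a target row good or bad for that row. A target row $i$ is \emph{served} if its number $k_i$ of good buckets is at least $s/2$. The \emph{averaging matrix} $E\in\R^{n\times m}$ has entry $\sigma_{\gamma i}/k_i$ at $(i,\beta(\gamma,i))$ when $i$ is served and that bucket is good for $i$. Its other entries vanish. For a served row,
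\begin{equation}\label{eq:average}
 (ESZ)_i=z_i+\frac1{k_i}\sum_{\gamma\text{ good}}\ \sum_{j\in\beta(\gamma,i),\,j\ne i}\sigma_{\gamma i}\sigma_{\gamma j}z_j .
\end{equation}

\begin{claim}\label{clm:served}
Suppose that the status of a bucket for a row depends only on that row and the set of visible rows in the bucket. Suppose also that a bucket good for some row contains $O(s)$ rows of $H$, and that each $\beta(\gamma,i)$ is bad for $i$ with probability at most $p$. Then w.h.p.\ there are $O(m(4p)^{s/2}+m^{2/3})$ unserved target rows, and
\[
 \nm E\lesssim s^{-1/2},\qquad \nm{ES_H}\lesssim1 .
\]
\end{claim}

\begin{proof}
The layers are independent, so a target row is unserved with probability at most $2^sp^{s/2}$. The number of unserved rows depends on the $O(sd/\rho_0)=O(ms\log d)$ hashes of visible rows. Changing one hash affects two buckets, and can change the status of a row only if one of them is good for it before or after the change. The count therefore changes by $O(s)$. The bounded differences inequality proves the first assertion.

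Each entry of $E^\top$ is obtained from the corresponding entry of $s^{-1/2}\diag(n_\beta+s)^{-1/2}S_H$ by a bounded multiplier that depends only on the hashes. Hence \eqref{eq:contraction} and \eqref{eq:normalized} give $\nm E\lesssim s^{-1/2}$. By \eqref{eq:normalized}, the restriction of $S_H$ to buckets used by $E$ has norm $O(\sqrt s)$. This gives the last bound.
\end{proof}

\begin{lemma}[One averaging round]\label{lem:round}
Let $Z$ be $\ell^F$-bounded and take $F$ as the target set. Declare $\beta$ good for $i$ if $L_\beta-\ell_i\le K\rho s$, where loads refer to $\ell^F$. Let $F'$ be the set of unserved target rows. Then w.h.p.\ $Z-ESZ$ is $\ell^{F'}$-bounded and $|F'|\lesssim me^{-s}$. If $|F|\lesssim me^{-s}$, then w.h.p.\ $F'$ is rare.
\end{lemma}

\begin{proof}
Rows of $H$ have weight at least $\rho$, so a good bucket contains at most $Ks+1$ of them. By Markov's inequality, Claim~\ref{clm:served} applies with $p=1/(4e^2)$. This gives $|F'|\lesssim me^{-s}$.

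A bad bucket either contains another row of $F$, or receives weight above $(K-1)\rho s$ from rows of weight at most $\rho$. By \eqref{eq:chernoff}, we may therefore take $p=|F|/B+e^{-s}$. If $|F|\lesssim me^{-s}$, then $p\lesssim se^{-s}$ and $(4p)^{s/2}\le e^{-s^2/4}$. Also $m^{2/3}\le me^{-s^2/4}$, because $s^2\le\log d\le\log m$. Thus $F'$ is rare.

For a served row $i$, the other rows in its good buckets have total weight $O(\rho s^2)$. Apply Lemma~\ref{lem:bucket} conditionally on the hashes and signs of $i$. It shows that the error in \eqref{eq:average} has squared norm $O(\rho)$.

Finally, let $Z^\circ$ be $Z$ with all rows of weight above $K\rho s$ set to zero. A bucket good for $i$ contains no such row except possibly $i$. Hence $Z-ESZ$ agrees with $Z^\circ-ESZ^\circ$ on served rows, and with $Z$ elsewhere. In every bucket used by $E$, the rows retained in $Z^\circ$ have total weight $O(\rho s)=O(s)$. By \eqref{eq:normalized}, $\nm{ESZ^\circ}\lesssim\nm E\sqrt s\lesssim1$.
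\end{proof}

\subsection{Peeling a rare set}

\begin{lemma}[Peeling]\label{lem:peel}
Let $F\subseteq H$ be rare, and let $Z_{F^c}$ be $\ell^\emptyset$-bounded. Let $L_\beta$ be the load of the rows outside $F$ under $\ell^\emptyset$, and put $\Lambda=\diag(L_\beta)$. W.h.p.\ one can compute from $S_F$ a matrix $D$ with $DS_F=I$ such that the error $\Delta=DSZ-Z_F=DS_{F^c}Z_{F^c}$ satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nm{D\Lambda^{1/2}}\lesssim\eta$, and hence $\nm D^2\lesssim t/s$.
\item $\nm\Delta\lesssim1$. For any fixed $V$ with at most $d$ columns and $\nm V\lesssim1$, we have $\nm{V_F^\top\Delta}\lesssim\eta$.
\item With $\nu_i=\rho+\sum_\beta D_{i\beta}^2L_\beta$, every row satisfies $\nm{\Delta_i}^2\lesssim\nu_i\lesssim\eta^2$. For any fixed $T\subseteq F$ with $|T|\lesssim\lambda$, we have $\sum_{i\in T}\nu_i\lesssim\eta^2s^2$.
\end{enumerate}
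\end{lemma}

\begin{proof}
\emph{Step 1: components are small.}
Join two rows of $F$ if they share a bucket. Fix $T\subseteq F$ with $|T|\lesssim\lambda$, and explore the components meeting $T$ by scanning the buckets of each discovered row. Let $k=\lceil C\lambda\rceil\ge2|T|$. If these components contain more than $k$ rows, then scanning the first $k$ rows discovers at least $k/2$ new ones. Each undiscovered row lies in a newly scanned bucket with conditional probability at most $2/B$. The number discovered is thus dominated by a binomial variable with mean $2ks|F|/B\le ke^{-s^2/5}$. It reaches $k/2$ with probability at most $e^{-s^2k/12}\le d^{-C/12}$.

So w.h.p.\ these components contain $O(\lambda)$ rows and occupy $O(s\lambda)$ buckets. The hashes outside $F$ are independent of these buckets. By \eqref{C1},
\begin{equation}\label{eq:component}
 \sum_{\beta\text{ occupied by these components}}L_\beta\lesssim\rho s^2\lambda+\rho\log d\lesssim\rho\log d .
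\end{equation}
In particular, these bounds hold for every single component.

\emph{Step 2: construct $D$.}
Let $r$ be a large even constant. We claim that w.h.p.\ every nonempty subset of $F$ contains a row that shares at most $r$ of its buckets with the rest of that subset. By Step 1, it suffices to consider subsets of size $k\lesssim\log d$. Expose the $sk$ hashes of such a subset in order. If the subset violates the claim, at least $rk/2$ hashes hit an already occupied bucket. This has probability at most $(sk\cdot k/B)^{rk/2}\le m^{-rk/4}$. There are at most $m^k$ subsets of size $k$, which proves the claim.

Repeatedly remove such a row $i$, and assign to it $s-r$ of its buckets that contain no remaining row. No bucket is assigned twice. Let $E\in\R^{F\times m}$ have entry $\sigma_{\gamma i}/(s-r)$ at $(i,\beta(\gamma,i))$ for the buckets assigned to $i$, and zero elsewhere. Then $\nm E^2=1/(s-r)$.

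Write $ES_F=I+N$. At most $r$ buckets of a row are assigned to other rows, so each column of $N$ has $\ell_1$-norm at most $r/(s-r)$. Define $D=(I+N)^{-1}E$. The Neumann series gives
\begin{equation}\label{eq:columns}
 \nm{De_\beta}_1\lesssim s^{-1},\qquad \nm{(D-E)e_\beta}_1\lesssim s^{-2}.
\end{equation}
Both $D$ and $E$ are block diagonal with respect to the components and their buckets.

\emph{Step 3: prove the estimates.}
The matrix $E\Lambda E^\top$ is diagonal, and its entries are $O(\rho t)$ by \eqref{C2}. By \eqref{eq:component}, \eqref{eq:columns}, and \eqref{eq:t}, each block of $(D-E)\Lambda^{1/2}$ has squared Frobenius norm $O(\rho\log(d)/s^4)=O(\rho t)$. Since $\Lambda\succeq\rho sI$, this proves (i).

For (ii), condition on $S_F$ and apply \eqref{eq:linear} to $Z_{F^c}$. Here $\mu_\beta\lesssim L_\beta$ by \eqref{eq:pad}. The choice $\xi_\beta=De_\beta$ gives $\nm\Delta^2\lesssim\eta^2+1/s$. The choice $\xi_\beta=V_F^\top De_\beta$ gives
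\[
 \nm{V_F^\top\Delta}^2\lesssim\eta^2+\nm{X(E)}+\nm{X(D-E)},\qquad
 X(G)=\sum_\gamma\sum_{j\notin F}\nm{V_F^\top Ge_{\beta(\gamma,j)}}^2z_jz_j^\top .
\]
Each $X(G)$ is a sum of independent terms, and
\[
 \nm{\E X(G)}\lesssim\nm{V_F^\top G}_F^2/B\lesssim\rho s\nm G^2 .
\]
For $G=E$, the mean is $O(\rho)$ and the terms are $O(\rho/s^2)$, so \eqref{C2} gives $O(\rho t)$. For $G=D-E$, the mean is $O(\rho t)$ and the terms are $O(\rho/s^4)$, so \eqref{C1} and \eqref{eq:t} give $O(\rho t)$.

For (iii), Lemma~\ref{lem:bucket} applied to the buckets of the component of $i$ gives $\nm{\Delta_i}^2\lesssim\nu_i$. Part (i) gives $\nu_i\lesssim\eta^2$. Finally, \eqref{eq:component} and \eqref{eq:columns} give
\[
 \sum_{i\in T}\nu_i\lesssim\rho|T|+\frac{\rho\log d}{s^2}\lesssim\rho\lambda\lesssim\eta^2s^2 .\qedhere
\]
\end{proof}

\subsection{Completion of the decoder}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
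Write $S_1,\dots,S_6$ for the stacks. Each lemma below is applied conditionally on the earlier stacks. Whenever the decoder knows a matrix $V$, it also knows $S_k(U-V)$ for every $k$.

\emph{Step 1: recover the heavy rows.}
Apply Lemma~\ref{lem:round} twice, first with target set $H$ and then with the rows left unserved. This gives
\[
 V_1=E_1S_1U,\qquad V_2=V_1+E_2S_2(U-V_1),
\]
and a rare set $F$ such that $U-V_2$ is $\ell^F$-bounded. Apply Lemma~\ref{lem:peel} to $F$ and $S_3$, extend its matrix $D_3$ by zero rows, and put
\[
 V=V_2+D_3S_3(U-V_2),\qquad Z=U-V .
\]
The matrix $V$ is known and supported on $H$, and $\nm V,\nm Z\lesssim1$. Outside $F$, the matrix $V$ is $\ell$-bounded and $Z$ is $\ell^\emptyset$-bounded. On $F$ we have $\nm{z_i}^2\lesssim\nu_i$.

\emph{Step 2: estimate $V^\top Z$.}
In $S_4$, take $H\setminus F$ as the target set. Call a bucket good if it contains no row of $F$, its $\ell$-load is at most $Ks$, and its $\ell^\emptyset$-load is at most $K\rho s$. By \eqref{eq:chernoff}, Claim~\ref{clm:served} applies with $p=|F|/B+2e^{-s}$. Hence the union $F^*$ of $F$ and the unserved target rows is rare.

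Let $E_4$ be the averaging matrix. By \eqref{eq:average},
\[
 V^\top E_4S_4Z-\sum_{i\notin F^*}v_iz_i^\top=\frac2s\,T .
\]
Here $T$ is the sum in Lemma~\ref{lem:collision} for the rows outside $F$, with $c_{\gamma i}=s/(2k_i)$ on good buckets of served rows and zero otherwise. Case (B), with $\tau=1$, bounds this error by $O(\eta)$. Now apply Lemma~\ref{lem:peel}(ii) to $F^*$ and $S_5$. It follows that
\[
 G=V^\top E_4S_4Z+V_{F^*}^\top D_5S_5Z
 \qquad\text{satisfies}\qquad \nm{G-V^\top Z}\lesssim\eta .
\]

\emph{Step 3: estimate $Z^\top Z$.}
Let $\ell'$ equal $\ell^\emptyset$ outside $F$. On $F$, let $\ell'_i$ be $\min\{\nu_i,1\}$ rounded up to a power of two. Then $Z$ is $\ell'$-bounded, and $\tau'=\max\{\rho,\max_i\ell'_i\}\lesssim\eta^2$. We claim that in $S_6$, w.h.p.
\begin{equation}\label{eq:omega}
 \sum_\gamma\bigl(L'_{\beta(\gamma,i)}+\tau'\bigr)\lesssim\eta^2s^2\qquad\text{for every }i .
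\end{equation}
The terms $\rho s$ and $\tau'$, and row $i$ itself, contribute $O(\eta^2s^2)$. So do the other rows outside $F$, by \eqref{C2}. Let $T_i$ be the set of other rows of $F$ that share a bucket with $i$. Its expected size is at most $s|F|/B\le e^{-s^2/5}$, so \eqref{eq:chernoff} gives $|T_i|\lesssim\lambda$ w.h.p. By \eqref{C3}, each of its rows shares $O(1)$ buckets with $i$. Given $F$, the set $T_i$ is independent of $S_3$. Lemma~\ref{lem:peel}(iii) therefore bounds its contribution and proves \eqref{eq:omega}.

Let $P$ be the coordinate projection onto the buckets with $L'_\beta+\tau'\le\eta s$. By \eqref{eq:omega}, each row $i$ keeps a fraction $f_i=1-O(\eta)$ of its buckets. Put $G'=s^{-1}(S_6Z)^\top P(S_6Z)$. Then $G'-\sum_if_iz_iz_i^\top$ is $1/s$ times a collision sum covered by Lemma~\ref{lem:collision}(A). Hence
\begin{equation}\label{eq:residual}
 \nm{G'-Z^\top Z}\lesssim\eta .
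\end{equation}

The decoder returns $V^\top V+G+G^\top+G'$, which is within $O(\eta)$ of $U^\top U$. Every set and coefficient above depends only on the stacks and the visible weights. The output therefore has the form $(\Psi U)^\top W(\Psi U)$, and \eqref{eq:decode} follows.

\emph{Step 4: prove \eqref{eq:inject}.}
The norm bounds in Claim~\ref{clm:served} give $\nm{V_1x}+\nm{V_2x}\lesssim\nm{\Psi Ux}$. Rows of $H\setminus F$ have weight $\rho$ in $\ell^\emptyset$, so Lemma~\ref{lem:peel}(i) and \eqref{eq:normalized} give
\[
 \nm{D_3(S_3)_H}\le1+\nm{D_3\Lambda^{1/2}}\,\nm{\Lambda^{-1/2}(S_3)_{H\setminus F}}
 \lesssim1+\eta/\sqrt\rho\lesssim\sqrt t .
\]
Together with $\nm{D_3}^2\lesssim t/s$, this yields $\nm{Vx}^2\lesssim t\nm{\Psi Ux}^2$. A bucket kept by $P$ contains at most $s/\rho$ rows of $H$, so \eqref{eq:normalized} gives $\nm{P(S_6)_H}^2\lesssim s/\rho$. By \eqref{eq:residual},
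\[
 \nm{Zx}^2\lesssim s^{-1}\nm{PS_6(U-V)x}^2+\eta\nm x^2
 \lesssim(t/\rho)\nm{\Psi Ux}^2+\eta\nm x^2 .
\]
Since $U=V+Z$, the proof is complete.
\end{proof}

\section{Estimating the profile}\label{sec:profile}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
\emph{Step 1: a rough preconditioner.}
Take six normalized stacks as in Proposition~\ref{prop:decode}, with $\rho$ replaced by a sufficiently small power of two of order $1/t$. Append two CountSketch layers with $\lceil td\rceil$ buckets each. Call the result $\Psi_*$, and put $M=U^\top\Psi_*^\top\Psi_*U$. Apply \eqref{eq:inject} with a profile of order $\nm{u_i}^2+1/n$. Its last term can be absorbed into the left side, so w.h.p.
\[
 \nm{M^{-1}}\lesssim t^2 .
\]

\emph{Step 2: few eigenvalues are small.}
Let $M',M''$ be the contributions of the two extra layers to $M$. Let $\Pi$ project onto the eigenvectors of $M'$ with eigenvalue below $1/2$. By \eqref{eq:variance},
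\[
 \E\operatorname{rank}\Pi\le4\,\E\nm{M'-I}_F^2\le8d/t .
\]
Put $\Xi=(M''-I)-(I-\Pi)(M''-I)(I-\Pi)$. Since $M''$ is independent of $\Pi$, \eqref{eq:variance} also gives $\E\nm\Xi_F^2\le2\,\E\nm{\Pi(M''-I)}_F^2\lesssim d/t^2$. Moreover,
\[
 M\succeq\tfrac12(I-\Pi)+\Pi+\Xi\succeq\tfrac12I+\Xi .
\]
Thus $M$ has at most $16\nm\Xi_F^2$ eigenvalues below $1/4$.

Let $f=\sum_k\max\{1/2-\varsigma_k,0\}$, where the $\varsigma_k$ are the singular values of $\Psi_*U$. Then $\E f\lesssim d/t^2$. Resampling column $i$ of $\Psi_*$ changes $\Psi_*U$ by a matrix of nuclear norm $O(\nm{u_i})$. The singular values move by at most this amount in $\ell_1$, and so does $f$. Since $\sum_i\nm{u_i}^2\le d$, bounded differences gives $f\lesssim d/t^2+\sqrt{d\log d}\lesssim d/t^2$ w.h.p. At most $4f$ singular values are below $1/4$. Therefore
\[
 \tr M^{-1}\le16d+4f\nm{M^{-1}}\lesssim d .
\]

\emph{Step 3: leverage overestimates.}
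For each $i$, Chebyshev's inequality and \eqref{eq:variance}, applied to the eight blocks of $\Psi_*$, give $u_i^\top Mu_i\le16\nm{u_i}^2$ with probability at least $1-16/d$. When this holds and $M$ is invertible, Cauchy--Schwarz gives $u_i^\top M^{-1}u_i\ge\nm{u_i}^2/16$.

Take a sufficiently large constant number of independent copies $\Psi_{*,k}$, with corresponding matrices $M_k$. The decoder can compute the sum of pseudoinverses
\[
 G=\sum_k\bigl((\Psi_{*,k}A)^\top\Psi_{*,k}A\bigr)^+ .
\]
Except with probability $d^{-b}/2$, the matrix $P=AGA^\top$ equals $U(\sum_kM_k^{-1})U^\top$ and satisfies
\[
 \nm P\lesssim t^2,\qquad \tr P\lesssim d,\qquad P_{ii}\ge\nm{u_i}^2/16\quad\text{for all }i .
\]

\emph{Step 4: read off the diagonal.}
Let $S',S''$ be fresh CountSketch layers with $m$ buckets each. The decoder knows $S'PS''^\top=(S'A)G(S''A)^\top$, and hence knows $q_i=(S'e_i)^\top S'PS''^\top(S''e_i)$. Independence of the signs gives
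\[
 \E(q_i-P_{ii})^2\le\frac{2\nm{Pe_i}^2}m+\frac{\nm P_F^2}{m^2}
 \lesssim\frac{t^2}d(\rho P_{ii}+\rho^2)
 \lesssim\frac{t^2\log^2d}d(P_{ii}+\rho_0)^2 .
\]
So $|q_i-P_{ii}|\le(P_{ii}+\rho_0)/10$ with probability at least $1-d^{-1/2}$. Replace $q_i$ by the median of a sufficiently large constant number of repetitions. The bound then holds for all $i$, except with probability $d^{-b}/2$.

If $q_i>\rho_0$, then $q_i\asymp P_{ii}$, and we let $\ell_i$ be $\min\{q_i,1\}$ rounded up to a power of two. Otherwise $\nm{u_i}^2\lesssim\rho_0$. In that case we let $\ell_i$ be $\min\{\rho_0,\nm{u_i}^2+1/n\}$ rounded down to a power of two. These weights are invisible and need not be computed. Then $U$ is $\ell$-bounded and $\sum_i\ell_i\lesssim\tr P+d\lesssim d$. The numbers of repetitions in Steps 3 and 4 depend only on $b$ and the exponent of $n$.
\end{proof}

The next two sections prove Lemma~\ref{lem:rankone}. Their notation is independent of the stacks.

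\section{Weighted Eulerian Gram sums}\label{sec:gram}

The following lemma is a weighted form of the injective Gram bound in~\cite{MR}. The treatment of injectivity is theirs. The operator factorization is of the kind used by Mingo and Speicher~\cite{MS}.

\begin{lemma}\label{lem:gram}
Let $x_i$ be unit vectors and let $w_i\ge0$ satisfy $\sum_iw_ix_ix_i^\top\preceq I$. Consider a multigraph on $p$ vertices with positive even degrees, and a label set $A_v$ for each vertex $v$. For a connected component $\mathcal K$, put
\[
 b(\mathcal K)=\min_{v\in\mathcal K}\sum_{i\in A_v}w_i .
\]
If $\mathcal K$ is loopless and has exactly two vertices $v,v'$, we may instead put $b(\mathcal K)=\sum_{i\in A_v,\,j\in A_{v'}}w_iw_j\langle x_i,x_j\rangle^2$. Then
\[
 \Bigl|\sum_{\substack{a\text{ injective}\\ a(v)\in A_v}}\ \prod_vw_{a(v)}
 \prod_{\text{edges }vv'}\langle x_{a(v)},x_{a(v')}\rangle\Bigr|
 \le(2e)^p\prod_{\mathcal K}b(\mathcal K).
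\]
\end{lemma}

\begin{proof}
First drop injectivity, so that the sum factors over components. The bound for a loopless two-vertex component is immediate, because it has at least two parallel edges.

For a general component, fix a vertex $v_0$ and its label $i$, and choose an Euler tour $v_0,v_1,\dots,v_r=v_0$. With $Q_j=x_jx_j^\top$, the edge product is $x_i^\top Q_{a(v_1)}\cdots Q_{a(v_{r-1})}x_i$. We write the weighted sum of these matrix products, over the other labels, as a product of contractions.

An occurrence of $v_0$ contributes $Q_i$. Another vertex $v$ that occurs once contributes $\sum_{j\in A_v}w_jQ_j$. A vertex that occurs several times gets an auxiliary tensor factor that stores its label. Its rightmost occurrence contributes the map
\[
 \xi\longmapsto\sum_{j\in A_v}\sqrt{w_j}\,Q_j\xi\otimes e_j ,
\]
and its leftmost occurrence contributes the adjoint. Each intermediate occurrence contributes $\sum_jQ_j\otimes e_je_j^\top$. All these maps have norm at most one, because $Q_j^2=Q_j$ and $\sum_jw_jQ_j\preceq I$. The sum with the label $i$ fixed is therefore at most $w_i$ in absolute value. Summing over $i$ proves the component bound.

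To restore injectivity, color the labels by a uniform random map $\theta$ into $[p]$. Inclusion--exclusion for the event that all $p$ colors appear gives
\[
 \one\{a\text{ injective}\}=\frac{p^p}{p!}\,\E_\theta\sum_{J\subseteq[p]}(-1)^{p-|J|}\prod_v\one\{\theta(a(v))\in J\}.
\]
Each term only shrinks the sets $A_v$, which cannot increase any $b(\mathcal K)$. The total cost is $2^pp^p/p!\le(2e)^p$.
\end{proof}

\section{Proof of the rank-one inequality}\label{sec:rankone}

\subsection{A count of nonbacktracking walks}
We first treat the case in which one weight controls both families of vectors.

\begin{lemma}\label{lem:balanced}
Partition an index set into at most $\log^4d$ classes. Let the weights $w_i\in[d^{-O(1)},1]$ be constant on each class and sum to at least $d^{1/4}$ on each class. Let $x_i,y_i$ be fixed vectors of norm at most one with $\sum_iw_ix_ix_i^\top\preceq I$ and $\sum_iw_iy_iy_i^\top\preceq I$. For a uniform class-preserving permutation $\pi$ and independent uniform signs $\sigma_i$, w.h.p.
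\[
 \Nm{\sum_i\sigma_i\sqrt{w_i}\,x_iy_{\pi(i)}^\top}\lesssim1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduce to a spectral radius.}
Halve all weights. Let $z_0\le1/2$ be a small constant, chosen below, and replace $x_i$ by $(1-z_0^2w_i)x_i$. Then give each $x_i$ and each $y_i$ a new private coordinate that makes it a unit vector. The two frame inequalities still hold, since the private coordinates add at most $I/2$ to the weighted Gram matrices. Each class $c$ now has total weight $\omega_c\ge d^{1/5}$.

Let $X$ and $Y$ have columns $x_i$ and $\sigma_iy_{\pi(i)}$. Put
\[
 W=\diag(w_i),\quad M=X^\top X-I,\quad N=Y^\top Y-I,\quad \Theta=W^{1/2}MW^{1/2}N .
\]
The matrices $M$ and $N$ have zero diagonal. For $0\le z\le z_0$, let $T=zW^{1/2}$ and $R=(I-T^2)^{-1}$, and define
\[
 \mathcal H(z)=\begin{pmatrix}I+XT^2RX^\top&-XTRY^\top\\-YTRX^\top&I+YT^2RY^\top\end{pmatrix}.
\]
Suppose that $\mathcal H(z)$ has a nonzero null vector $(\xi,\zeta)$. Set
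\[
 f=R(TY^\top\zeta-T^2X^\top\xi),\qquad f'=R(TX^\top\xi-T^2Y^\top\zeta).
\]
Then $\xi=Xf$ and $\zeta=Yf'$. Also $f+Tf'=TY^\top\zeta$ and $f'+Tf=TX^\top\xi$. Hence $f=TNf'$ and $f'=TMf$, so $z^{-2}$ is an eigenvalue of $\Theta$.

Since $\mathcal H(0)=I$, it follows that $\mathcal H(z_0)$ is positive definite whenever $\Theta$ has spectral radius below $z_0^{-2}$. Its diagonal blocks have norm at most $2$, so then $\nm{XTRY^\top}\le2$. In the original coordinates, this block is $z_0/\sqrt2$ times the sum in the lemma. It remains to show that w.h.p.\ the spectral radius of $\Theta$ is $O(1)$, with a constant independent of $z_0$.

\emph{Step 2: expand a moment.}
Let $k=\lfloor(\log d)/100\rfloor$ and $q=4k+2$. The expansion of $\nm{\Theta^kW^{1/2}}_F^2$ is a sum over two index paths with common endpoints. Join their ends by inserting the squared norm of a column of $X$ and of a column of $Y$, both equal to one. This gives a cyclic sequence of $q$ positions. Each position carries a factor $\sqrt{w_i}$, and consecutive positions are linked alternately by inner products of columns of $X$ and of $Y$. The two inserted links join equal indices, and every other link joins distinct indices.

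Group the terms by the partition $\mathcal P$ of the positions into blocks with equal index. After averaging over the signs, only partitions with even blocks remain. The $X$-links and the $Y$-links form two multigraphs on the blocks. Both have even degrees and exactly one loop.

As in~\cite{MR}, form a bipartite multigraph $\mathcal T$. Its vertices are the components of these two multigraphs, and each block is an edge joining the two components that contain it. The cyclic sequence traces a closed walk through all edges, so $\mathcal T$ is connected. Let $g$ be its cycle rank, that is, its number of edges minus its number of vertices plus one. A component with one block must contain a loop. Thus only the two components containing a loop can have degree one in $\mathcal T$.

\emph{Step 3: bound one partition.}
Fix the class $c(v)$ of every block $v$. Let $\Sigma_x$ and $\Sigma_y$ be the injective sums of Lemma~\ref{lem:gram} for the two multigraphs, with these classes as label sets. Averaging over $\pi$ amounts to averaging over injective labelings of the $Y$-multigraph. If class $c$ has $n_c$ indices and $r_c\le n_c$ blocks, it has at least $(n_c/e)^{r_c}$ injective labelings. The contribution of this class assignment is therefore at most
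\[
 e^{q}\,|\Sigma_x\Sigma_y|\prod_{v\in\mathcal P}\frac{w_{c(v)}^{|v|/2-2}}{n_{c(v)}}
 \le C^q\prod_{\mathcal K\in V(\mathcal T)}b(\mathcal K)\prod_{v\in\mathcal P}\frac1{\omega_{c(v)}} .
\]
Here $w_c$ is the common weight in class $c$, and we used $|v|\ge2$ and $\omega_c=n_cw_c$.

Mark the vertices of $\mathcal T$ that have degree at least three or are components containing a loop. For all other vertices use the two-vertex choice of $b(\mathcal K)$. As a function of the two classes it is a symmetric nonnegative matrix $(b_{cc'})$, and the frame inequality gives $\sum_{c'}b_{cc'}\le\omega_c$.

The edges of $\mathcal T$ split into \emph{threads}, which are paths with marked endpoints and unmarked interior vertices. If there are $h$ threads and $h'$ marked vertices, then $h=h'+g-1$ and $2h\ge3h'-4$. Hence $h\le3g+1$.

Fix the classes of the first and last block of every thread, in at most $(\log^4d)^{6g+2}$ ways. Consider a thread with end classes $c$ and $c'$, and sum its edge factors and interior vertex factors over the remaining classes. The result is $1/\omega_{c'}$ times an entry of a product of substochastic matrices. It is thus at most $1/\omega_{c'}$, and by symmetry at most $1/\omega_c$.

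Choose a rooted spanning tree of threads on the marked vertices. Each nonroot marked vertex has $b(\mathcal K)\le\omega_c$ for the adjacent end class $c$ of its parent thread, so these two factors have product at most one. The root contributes $d^{O(1)}$. Each of the other $g$ threads contributes at most $d^{-1/5}$. The total contribution of $\mathcal P$ is therefore at most $C^qd^{O(1)}d^{-g/10}$.

\emph{Step 4: count partitions.}
In $\mathcal T$ we have $\sum(\deg-2)=2g-2$, with at most two negative terms. Every degree is thus at most $2g+2$. Encode each step of the closed walk as one of the previously seen incident edges, a new edge to a new vertex, or a new edge to an old vertex. The last case occurs $g$ times, and then we also record the vertex. This code determines $\mathcal P$. The number of partitions with cycle rank $g$ is therefore at most
\[
 (2g+4)^qq^g\le4^qe^{gq}\le4^qd^{g/20}.
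\]
Summing over $g$ gives $\E\nm{\Theta^kW^{1/2}}_F^2\le d^{O(1)}$. Since all weights are at least $d^{-O(1)}$, Markov's inequality gives $\nm{\Theta^k}\le d^{O(1)}$ w.h.p. As $k\asymp\log d$, the spectral radius of $\Theta$ is $O(1)$.
\end{proof}

\subsection{Unequal norms}

\begin{proof}[Proof of Lemma~\ref{lem:rankone}]
By invariance, we may fix the vectors $x_i$ and study $\sum_i\sigma_ix_iy_{\pi(i)}^\top$. Put
\[
 \alpha=\Nm{\sum_i\ell_ix_ix_i^\top},\qquad
 \alpha'=\Nm{\sum_i\nm{x_i}^2y_{\pi(i)}y_{\pi(i)}^\top}.
\]
Since $\ell_i\nm{x_i}^2\le\alpha$, we have $\alpha'\le d^{O(1)}\alpha$. Take a union bound over the $O(\log d)$ dyadic ranges of $\max\{\alpha,\alpha'\}$ and rescale. It then suffices to assume $\alpha\le1$ and to show that w.h.p.\ the sum has norm $O(1)$ whenever $\alpha'\le1$.

Let $w_i\le1$ be $\ell_i\max\{1,\nm{x_i}^2\}$ rounded up to a power of two. A \emph{cell} is the set of indices in one class with a given value of $w_i$. Process the values $w<1$ in increasing order. If a cell at value $w$ has total $w$-weight below $d^{1/4}$, \emph{promote} its indices by doubling their weights, which merges them into the next cell. At the end, every nonempty cell with $w<1$ has total weight at least $d^{1/4}$. The promoted indices have total weight at most $2d^{1/4}$ in each cell, and hence $O(d^{1/4}\log d)$ in each class.

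Put $a_i=w_i/\ell_i$. We claim that w.h.p., whenever $\alpha'\le1$,
\begin{equation}\label{eq:promote}
 \Nm{\sum_ia_iy_{\pi(i)}y_{\pi(i)}^\top}\lesssim1 .
\end{equation}
Unpromoted indices have $a_i\le2+2\nm{x_i}^2$ and contribute at most $4$. To generate the images of the promoted indices, first choose random disjoint subsets of their classes, of sizes $\lceil a_id^{1/20}\rceil$. Then choose one uniform element from each subset. The subsets fit because $d^{1/4+1/20}\log d=o(d^{1/3})$. Given the subsets, the promoted terms are independent and have norm at most one, and their sum has mean of norm at most $d^{-1/20}$. Thus \eqref{C3} proves \eqref{eq:promote}.

Condition on the image of every cell under $\pi$. This determines the matrix in \eqref{eq:promote}, and $\pi$ remains uniform between each cell and its image. Set $\widehat x_i=x_i/\sqrt{a_i}$ and $\widehat y_j=y_j/\sqrt{\ell_j}$. These vectors have norm at most one, and $x_iy_{\pi(i)}^\top=\sqrt{w_i}\,\widehat x_i\widehat y_{\pi(i)}^\top$. Their two $w$-weighted frame bounds are $\alpha$ and the left side of \eqref{eq:promote}.

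After a constant rescaling, Lemma~\ref{lem:balanced} bounds the sum over the cells with $w<1$. The sum over the cells with $w=1$ is a product of two matrices of norm $O(1)$, by the same two frame bounds.
\end{proof}

\section{The lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Here $m$ and $s$ are the parameters of the given sketch, $t=t(d,s)$, and all constants are universal. We may assume $m\le d^2/\eps^2$, since otherwise there is nothing to prove. After adding zero rows and possibly dropping one column, we have $m\ge d$, $n$ even, and $p:=m/n\le2/d$. Put $\rho=d/m$, and write $\phi_i$ for the columns of $\Phi$.

The hard input has independent Gaussian rows with different variances. We show that one of its largest rows is masked by the others.

\subsection{A masked row}

\begin{lemma}\label{lem:masked}
There is a random diagonal matrix $0\preceq\Gamma\preceq I$, independent of $\Phi$, such that the following holds with probability at least $0.9$. We have $\tr\Gamma\lesssim d$, and some unit vector $z\in\ker(\Phi\Gamma^{1/2})$ satisfies $\nm{\Gamma z}^2\gtrsim\min\{1,\rho t\}$.
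\end{lemma}

\begin{proof}
Choose a uniform set $J$ of $n/2$ indices and give them weight $d/n$. Outside $J$, declare each index \emph{medium} independently with probability $p$, and give it weight $\rho$. Independently draw $h=\lfloor\sqrt d\rfloor$ uniform indices outside $J$, called \emph{picks}, and raise their weights to one. All other weights are zero. Let $\Gamma$ be the diagonal matrix of weights. Then $\E\tr\Gamma\le2d$, so $\tr\Gamma\lesssim d$ with probability $0.99$.

\emph{Step 1: normalize the columns.}
Define $\cost(r)=\min\{\nm y^2:\Phi_Jy=r\}$. This is a positive semidefinite quadratic form on the range of $\Phi_J$, and is infinite elsewhere. For $i\notin J$, the leverage score of $\phi_i$ among the columns in $J\cup\{i\}$ is $\cost(\phi_i)/(1+\cost(\phi_i))$. Leverage scores sum to at most $m$. For uniform $i\notin J$, exchangeability therefore bounds the expected score by $2p$. With $K=10^4$, we get $\Pp\{\cost(\phi_i)>Kp\}\le4/K$.

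Condition on $J$, on $\Phi_J$, and on the absolute values of all entries. Put
\[
 \kappa_i=\sum_{b:\,\Phi_{bi}\ne0}\Phi_{bi}^2\cost(e_b).
\]
Over the remaining signs, $\cost(\phi_i)\ge\kappa_i/2$ with probability at least $1/12$. If $\kappa_i$ is finite, this is the Paley--Zygmund inequality, since $\cost(\phi_i)$ has mean $\kappa_i$ and second moment at most $3\kappa_i^2$. If some $\cost(e_b)$ in the sum is infinite, then at most one of the two signs of $\Phi_{bi}$ gives finite cost.

Call $i\notin J$ \emph{tame} if $\kappa_i\le2Kp$. The expected fraction of indices outside $J$ that are not tame is at most $48/K$. So with probability $0.99$ there are at least $n/4$ tame indices. Assume this from now on. Until Step 4 we do not expose the signs outside $J$.

Let $\theta=c_1\lambda/\log(2+\lambda)$ for a small constant $c_1$. If $\theta<1$, then $t\lesssim1$. In that case take any tame pick $i$, which exists with probability $1-o(1)$, set $y=0$, and go to \eqref{eq:cheap}. Otherwise $\theta\asymp t$ and $s\le\sqrt{\log d}$.

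\emph{Step 2: find pools of neighbors.}
In each row $b$ of $\Phi$, sort the nonzero entries of tame columns by decreasing absolute value. Let $k=\lceil s/p\rceil$. The \emph{pool} of an entry $(b,i)$ consists of the $k$ columns immediately before $i$ in this order, or all earlier columns if there are fewer. Let $k_{bi}$ be its size. Call a tame column $i$ \emph{typical} if
\[
 k_{bi}\ge\frac1{100p}\ \text{ for all its entries},\qquad \sum_{b:\,\Phi_{bi}\ne0}\log\frac k{k_{bi}}\le100s .
\]
At most $m+n/100\le n/50$ columns fail the first condition. Since $\sum_{j=1}^k\log(k/j)\le k$ and $mk\le2sn$, at most $n/50$ others fail the second. Thus at least $n/5$ columns are typical.

Each column lies in pools of at most $sk$ columns. From the pools of each pick, delete every column that also lies in a pool of another pick. A given element is deleted with probability at most $2hsk/n\le4hs^2/m$. So the probability that some pool of a given pick loses more than half its elements is at most $8hs^3/m=o(1)$. With probability $1-o(1)$, at least $h/4$ picks are typical and retain half of every pool.

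\emph{Step 3: overload one pick.}
Let $Q=\lceil s\theta\rceil$, and consider one of these picks $i$. A retained pool has size $k'$ with $Q\le k_{bi}/2\le k'\le k$. It contains at least $Q$ medium indices with probability at least
\[
 \Bigl(\frac{k'p}Q\Bigr)^Q(1-p)^{k'}\ge\Bigl(\frac{k_{bi}}{4\theta k}\Bigr)^Qe^{-4s}.
\]
These events are increasing. By Harris's inequality, they hold for all pools of $i$ with probability at least
\[
 \exp\bigl(-Q(s\log(4\theta)+100s)-4s^2\bigr)\ge\exp\bigl(-Cs^2\theta\log(2+\lambda)\bigr)\ge d^{-1/4},
\]
provided $c_1$ is small. Different picks have disjoint retained pools. So with probability $1-o(1)$ some pick $i$ has a set $N_b$ of $Q$ medium indices in each of its pools.

\emph{Step 4: cancel its column.}
Put
\[
 y=\sum_{b:\,\Phi_{bi}\ne0}\ \sum_{j\in N_b}\frac{\Phi_{bi}}{Q\Phi_{bj}}e_j,
 \qquad\text{so that}\qquad
 \phi_i-\Phi y=-\sum_b\sum_{j\in N_b}\sum_{b'\ne b}\frac{\Phi_{bi}\Phi_{b'j}}{Q\Phi_{bj}}e_{b'} .
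\]
In each sum, distinct terms carry distinct monomials in the unexposed signs. Also $|\Phi_{bi}|\le|\Phi_{bj}|$, and every $j\in N_b$ is tame. Hence $\E\nm y^2\le s/Q$ and $\E\cost(\phi_i-\Phi y)\le2Kps/Q$.

In both cases, $\theta<1$ and $\theta\ge1$, Markov's inequality now gives with probability $0.98$
\begin{equation}\label{eq:cheap}
 \nm y^2\lesssim1/t,\qquad \cost(\phi_i-\Phi y)\lesssim p/t .
\end{equation}
Choose $y'$ supported on $J$ that attains this cost. Then $e_i-y-y'\in\ker\Phi$, and $y_i=y'_i=0$. Divide the nonzero coordinates of this vector by the square roots of their weights. The result lies in $\ker(\Phi\Gamma^{1/2})$, has $i$th coordinate one, and has squared norm at most
\[
 1+\nm y^2/\rho+\nm{y'}^2n/d\lesssim1+1/(\rho t).
\]
Normalize it to obtain $z$. Since $\Gamma_{ii}=1$, we have $\nm{\Gamma z}^2\ge z_i^2\gtrsim\min\{1,\rho t\}$.
\end{proof}

\subsection{Two inputs with the same sketch}

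\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G$ be an independent $n\times d$ standard Gaussian matrix, and put $A=d^{-1/2}\Gamma^{1/2}G$. On the event of Lemma~\ref{lem:masked}, let $g=G^\top z$. Draw an independent copy $g'$ of $g$, and put $G'=G+z(g'-g)^\top$. Off that event, put $G'=G$. Define $A'$ from $G'$ in the same way.

Then $(\Phi,A')$ has the same law as $(\Phi,A)$, and $\Phi A'=\Phi A$. Run the decoder with the same random choices on both inputs. With probability at least $0.8$, its common output is correct for both. Given $\tr\Gamma\lesssim d$, we also have $\nm A,\nm{A'}\lesssim1$ with probability $1-o(1)$. When all these events occur,
\[
 \nm{A^\top A-A'^\top A'}\lesssim\eps .
\]

Write $\Gamma z=\alpha z+\alpha'z'$ with a unit vector $z'\perp z$, and put $g''=G^\top z'$. The matrix $X=[g\ \ g'\ \ g'']$ is a $d\times3$ standard Gaussian matrix, and
\[
 A^\top A-A'^\top A'=\frac1d\,X\begin{pmatrix}\alpha&0&\alpha'\\0&-\alpha&-\alpha'\\\alpha'&-\alpha'&0\end{pmatrix}X^\top .
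\]
The middle matrix has norm at least $\nm{\Gamma z}$, and $X^\top X\succeq(d/2)I$ with probability $1-o(1)$. All the events above hold together with positive probability, so $\eps^2\gtrsim\min\{1,\rho t\}$. For sufficiently small $\eps$, this forces $\rho t<1$, so no zero rows were added. It then gives $m\gtrsim dt/\eps^2$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0=\lceil d^{3a+4}\rceil$. If $n>n_0$, first apply a CountSketch with $n_0$ buckets. By \eqref{eq:variance} and Markov's inequality, it preserves $A^\top A$ within $1\pm\eps/3$ except with probability $18d^2/(n_0\eps^2)\le d^{-a-1}$. Composing with it does not increase column sparsity. We may therefore assume $n\le n_0$ and aim for error $\eps/3$.

Write $s_0$ for the prescribed sparsity. Let $N$ be the integer from Proposition~\ref{prop:profile} with $b=a+1$, and use stacks with
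\[
 s=\Bigl\lfloor\frac{\min\{s_0,\sqrt{\log d}\}}{N+6}\Bigr\rfloor
\]
layers. This lies in the range required in Section~\ref{sec:prelim}, and $t=t(d,s)\lesssim t(d,s_0)$. Let $\rho$ be the largest power of two below $\eps^2/(C_1t)$, where $C_1$ is a large constant.

The sketch consists of $\Phi_0$ and an independent matrix $\Psi$ from Proposition~\ref{prop:decode}. Its column sparsity is at most $(N+6)s\le s_0$, and it has $O(d/\rho)=O(d\,t(d,s_0)/\eps^2)$ rows. The decoder computes the visible weights from $\Phi_0A$, forms $W$, and returns
\[
 \widehat M=(\Psi A)^\top W(\Psi A).
\]
This takes time polynomial in $n_0$.

Condition on the success of Proposition~\ref{prop:profile}. Since $\eta\le\eps/\sqrt{C_1}$, Proposition~\ref{prop:decode} gives
\[
 \nm{(\Psi U)^\top W(\Psi U)-I}\le\eps/3
\]
with probability at least $1-d^{-a-1}$, once $C_1$ is large. Write $A=UR$. Multiplying by $R^\top$ on the left and $R$ on the right yields
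\[
 (1-\eps/3)A^\top A\preceq\widehat M\preceq(1+\eps/3)A^\top A .
\]
The total failure probability is at most $3d^{-a-1}\le d^{-a}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020.
\bibitem{BBG} L.~Beretta, S.~Bombari, M.~Glasgow, R.~A. Meyer, K.~Shin, and D.~P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 2004.
\bibitem{CW} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem{Coh} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}, 2016.
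\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 2005.
\bibitem{GLPS} A.~C. Gilbert, Y.~Li, E.~Porat, and M.~J. Strauss. Approximate sparse recovery: optimizing time and measurements. \emph{SIAM J. Comput.}, 2012.
\bibitem{GM} M.~T. Goodrich and M.~Mitzenmacher. Invertible Bloom lookup tables. \emph{Allerton}, 2011.
\bibitem{Hei} D.~Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
\bibitem{HRT} H.~Huang, M.~Rudelson, and K.~Tikhomirov. Preprint, 2026, as described in \cite[Section~1]{BBG}.
\bibitem{KN} D.~M. Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 2014.
\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. \emph{FOCS}, 2014.
\bibitem{LLV} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
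\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LW} Y.~Li and D.~P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016.
\bibitem{MRWZ} S.~Mahabadi, I.~Razenshteyn, D.~P. Woodruff, and S.~Zhou. Non-adaptive adaptive sampling on turnstile streams. \emph{STOC}, 2020.
\bibitem{MR} T.~Mai and A.~Rao. The Nelson--Nguyen conjecture via mean-to-moments concentration. arXiv preprint, September 2026.
\bibitem{MS} J.~A. Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 2012.
\bibitem{MO} A.~Munteanu and S.~Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339, 2024.
\bibitem{NN13} J.~Nelson and H.~L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. \emph{FOCS}, 2013.
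\bibitem{NN14} J.~Nelson and H.~L. Nguyen. Lower bounds for oblivious subspace embeddings. \emph{ICALP}, 2014. arXiv:1308.3280.
\bibitem{Seg} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 2000.
\bibitem{TZ} M.~Thorup and Y.~Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. \emph{SODA}, 2004.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\appendix
\section{Standard probability tools}\label{app}

\paragraph{Matrix Chernoff~\cite{Tro}.}
Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\nm{\E X}\le\mu$. For $u\ge\mu$,
\begin{equation}\label{eq:chernoff}
 \Pp\{\nm X\ge u\}\le k\,(e\mu/u)^{u/R}.
\end{equation}

\paragraph{Rademacher sums~\cite[Chapter 4]{LT}.}
Let $\sigma_i$ be independent uniform signs. For fixed vectors $x_i$ in any normed space and scalars $|c_i|\le1$,
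\begin{equation}\label{eq:contraction}
 \Pp\Bigl\{\Nm{\sum_ic_i\sigma_ix_i}>u\Bigr\}\le2\,\Pp\Bigl\{\Nm{\sum_i\sigma_ix_i}>u\Bigr\}.
\end{equation}
In Euclidean space, with $v=\nm{\sum_ix_ix_i^\top}$,
\begin{equation}\label{eq:rademacher}
 \Pp\Bigl\{\Nm{\sum_i\sigma_ix_i}>\Bigl(2\sum_i\nm{x_i}^2\Bigr)^{1/2}+u\Bigr\}\le4e^{-u^2/(16v)}.
\end{equation}

\paragraph{Product measures~\cite{BLM}.}
Let $f$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. The bounded differences inequality states that $\Pp\{f>\E f+u\}\le\exp(-2u^2/\sum_ic_i^2)$. Harris's inequality states that, for independent Bernoulli variables, an intersection of increasing events has probability at least the product of their probabilities.

\paragraph{Variance of a sketch.}
Let $S$ consist of $s\ge1$ independent CountSketch layers of equal size, with $m$ rows in total. For unit vectors $x,y$, expanding the square and averaging over the signs gives
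\begin{equation}\label{eq:variance}
 \E\bigl(s^{-1}\langle Sx,Sy\rangle-\langle x,y\rangle\bigr)^2
 =\frac1m\sum_{i\ne j}\bigl(x_i^2y_j^2+x_iy_ix_jy_j\bigr)\le\frac2m .
\end{equation}

\end{document}
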